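# Brave Induction in the Limit: lower bounds for learning from infinite observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Brave induction lies between explanatory induction and learning from satisfiability. We show that on infinite sets of ground atoms it is far harder than either. Hypotheses are finite clausal theories without invented predicates, and one minimal model must contain the whole observation. In the two neighbouring frameworks, and in cautious induction, a possibly noncomputable learner identifies a solution in the limit whenever one exists. For brave induction we construct a Horn background theory with function symbols under which no Borel learner can do so. Hence no number of nested limits suffices, even if one of two fixed hypotheses is promised to be a solution. Under this theory, finding a solution is equivalent, up to one limit, to analytic choice on the natural numbers. We also determine which function symbols and predicate arities allow Borel learners to be defeated. Two unary function symbols and monadic predicates are enough.

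**Keywords** brave induction · identification in the limit · minimal models · Borel hierarchy

## 1 Introduction

### 1.1 Brave Induction

Let $B$ be background knowledge and $O$ an observation. Sakama and Inoue (2009) call a hypothesis $H$ a solution of *brave induction* if some minimal model of $B\wedge H$ satisfies $O$. They place this condition in a chain of increasingly permissive ones:

$$\text{explanatory} < \text{cautious} < \text{brave} < \text{learning from satisfiability}.$$

A brave solution for two observations need not be a solution for their conjunction (their Proposition 2.6), and they conclude that the framework is poorly suited to incremental computation. That argument concerns a fixed hypothesis, whereas an incremental learner may replace its hypothesis.

*Example 1.1* A lamp is watched at times $0,s(0),s(s(0)),\dots$, and pressing a switch turns it off:

$$\begin{aligned}
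B:&\quad \leftarrow press(x)\wedge lit(s(x)),\\
H:&\quad press(x)\vee idle(x),\qquad lit(x)\leftarrow press(x),\qquad lit(x)\leftarrow lit(s(x)).
\end{aligned}$$

The observation that the lamp is lit up to time $n$ holds in the minimal model where the switch is pressed at time $n$. The observation that it is always lit holds in no minimal model. Indeed, the switch is then always idle, so all $lit$ atoms can be deleted. Thus $H$ covers every finite part of this observation but not the whole. The hypothesis $lit(x)$, however, covers the whole.

Can a sufficiently strong learner always find such a replacement? A negative answer has to control every finite hypothesis in the language.

### 1.2 Learning in the Limit

In the model of Gold (1967), a learner receives ever more data and must eventually settle on a correct hypothesis. More power is obtained by nesting limits (Schubert 1974), or by dropping computability. All these learners define Borel functions of the data. A lower bound against Borel functions therefore applies to all of them, whatever their time, memory or fixed oracle.

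### 1.3 Outline of the Paper

Throughout, observations are sets of ground atoms presented in a fixed order, and hypotheses use no invented symbols. Our lower bounds concern infinite observations, so they need function symbols.

Section 2 shows that one limit suffices for the other three frameworks in the chain. It also gives two cases in which brave induction needs exactly two limits. Section 3 contains the main construction, a Horn theory under which no Borel learner finds brave solutions, together with a matching upper bound. Section 4 defeats Borel learners in monadic languages and completes the classification. Section 5 transfers the lower bounds to extended disjunctive programs. Section 6 discusses related work, and Section 7 concludes.

## 2 Induction from Infinite Observations

### 2.1 Logical Framework

A *language* has finitely many predicates and function symbols, including a constant $c$, and no equality. It is *monadic* if all its symbols have arity at most one. It is *linear* if it is monadic and has exactly one nonconstant function symbol. A *theory* is a finite set of clauses, and a *Horn* theory has at most one atom in each head. Interpretations are subsets of the Herbrand base $HB$.

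The background knowledge $B$ and the hypothesis $H$ are theories in the same language, as in Sakama and Inoue (2009). An *observation* is any set $O\subseteq HB$. Atoms outside $O$ are unobserved, and may be true or false.

**Definition 2.1 (solution)** Let $B\wedge H$ be consistent. Then $H$ is a *solution* for $O$ in

- *explanatory induction* if every model of $B\wedge H$ contains $O$;
- *cautious induction* if every minimal model does;
- *brave induction* if some minimal model does;
- *learning from satisfiability* (LFS) if some model does.

$O$ is *solvable* if it has a solution. It is *complete* if $B\wedge O$ has exactly one model. Solutions are brave unless stated otherwise.

Fix an effective list of $HB$, and let $O[t]$ be the part of $O$ among the first $t$ atoms. Give $2^{HB}$ the product topology and the set of hypotheses the discrete topology.

**Definition 2.2 (learner)** A *Borel learner* is a sequence of Borel maps $L_t$ from observations to hypotheses. It *succeeds* on $O$ if $L_t(O)$ is a solution for all large $t$, and *fails* otherwise. It *identifies* $O$ if it succeeds and $L_t(O)$ is eventually constant. It is *online* if $L_t(O)$ depends only on $t$ and $O[t]$.

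A *two-limit learner* is a function $L(a,t,O[t])$. It identifies $O$ if $\lim_a\lim_t L(a,t,O[t])$ exists and is a solution.

A limit of Borel maps, given a default value where it diverges, is Borel. So learners with any number of nested limits yield Borel learners. Lower bounds for a fixed order of presentation also hold when the order is arbitrary.

The first result is Gold's identification by enumeration.

**Proposition 2.1** *(one limit for the other frameworks) For every $B$, each of explanatory induction, cautious induction and LFS has an online learner that identifies all solvable observations. In a monadic language the learner is computable.*

*Proof* In these frameworks $H$ is a solution for $O$ iff it is a solution for every $O[t]$. This is immediate for the first two, and follows from compactness for LFS. Fix an effective list of hypotheses. At time $t$, output the earliest of the first $t$ hypotheses that solves $O[t]$, or a default if there is none. Every nonsolution is eventually rejected for good, so the outputs converge to the first solution.

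In a monadic language each test is a monadic second-order sentence about the term algebra. Such sentences are decidable (Rabin 1969). □

The next proposition is a variant of Proposition 2.7 of Sakama and Inoue. A set is *analytic* if it is a projection of a Borel set.

**Proposition 2.2** *(minimality) A model $M$ of a theory $S$ is minimal iff for each $A\in M$ there is a finite $F\subseteq HB\setminus M$ with $S\models A\vee\bigvee F$. Consequently, the observations solved by a given $H$ under $B$ form an analytic set.*

*Proof* $M$ is minimal iff for each $A\in M$ the set $S\cup\{\neg A\}\cup\{\neg A':A'\notin M\}$ is inconsistent. Compactness gives the equivalence. Hence the pairs $(O,M)$ such that $M$ is a minimal model of $B\wedge H$ containing $O$ form a Borel set. Project it to $O$. □

### 2.2 Two Limits

**Theorem 2.3** *(two limits suffice) For every $B$, a computable two-limit learner identifies all solvable complete observations. If the language is linear, a computable two-limit learner identifies all solvable observations.*

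*Proof* It suffices to find a computable test $\chi(H,a,t,O[t])\in\{0,1\}$ such that $\lim_a\lim_t\chi$ is the truth value of "$H$ solves $O$". The learner then outputs the earliest of the first $a$ hypotheses that passes the test, or a default.

Let $O$ be complete, and let $M$ be the model of $B\wedge O$. Then $H$ solves $O$ iff

1. $B\wedge H\wedge O$ is consistent, and
2. for each $A\in O$ there is a finite $F\subseteq HB$ with $B\wedge O\models\neg\bigvee F$ and $B\wedge H\models A\vee\bigvee F$.

Necessity follows from Proposition 2.2. Conversely, condition 1 gives $M\models H$. By condition 2, every model $N\subseteq M$ of $B\wedge H$ contains $O$, so $N=M$.

These entailments are semidecidable relative to $O$. Hence the two conditions together have the form $\forall i\exists j\,R(H,i,j,O[j])$ with $R$ decidable. Let $\chi$ test $\forall i\le a\,\exists j\le t\,R$.

In a linear language with function symbol $s$, regard a set of atoms as an infinite word. Its $n$th letter lists the atoms $p(s^n(c'))$, for constants $c'$, and letter 0 also lists the nullary atoms. Then "$H$ solves $O$" is a monadic second-order property of this word. By Büchi (1962) and McNaughton (1966), we can compute a deterministic automaton for the property whose acceptance depends only on the set of states visited infinitely often. Run it on the prefix determined by $O[t]$. Let $\chi$ test whether the set of states visited from step $a$ onwards is accepting. □

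Given a nonconstant function symbol $f$, we write $s(x)=f(x,c,\dots,c)$ and call the terms $s^n(c)$ *numerals*. The next proof uses the locking-sequence idea of Blum and Blum (1975).

**Theorem 2.4** *(one limit does not suffice) Over any set of function symbols with a nonconstant symbol, there is a Horn theory with unary predicates under which every online learner fails on some solvable complete observation.*

*Proof* Let $B$ consist of

$$\leftarrow e(x)\wedge\bar e(x),\qquad \leftarrow q(x)\wedge e(x),\qquad q(s(x))\leftarrow p(x)\wedge q(x).$$

Consider the letters $\alpha=\{p,q,\bar e\}$, $\beta=\{q,\bar e\}$, $\gamma=\{p,\bar e\}$ and $\delta=\{p,e\}$. An infinite word denotes the interpretation that gives its $n$th letter to $s^n(c)$ and gives $\delta$ to all other terms. A *block* is a word $\alpha^k\beta\gamma^l\delta$ with $k,l\ge0$. A *block word* is an infinite concatenation of blocks.

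A block word is a model of $B$. It is complete, because adding $p$ or $q$ in a block forces $q$ at its last position, and no other atom can be added. It is solved by

$$H^*:\quad e(x)\vee\bar e(x),\quad p(x)\vee q(x),\quad p(x)\leftarrow q(s(x))\wedge\bar e(x),\quad q(x)\leftarrow q(s(x))\wedge\bar e(x).$$

Indeed, it satisfies $H^*$. In a submodel, the disjunctions preserve $e$, $\bar e$ and the letters $\beta,\gamma,\delta$. The two rules then preserve each $\alpha$.

Let $u$ be a finite concatenation of blocks, of length $n$. In the same way, $u\alpha^\omega$ is complete and is solved by $H^*\wedge p(s^n(x))\wedge q(s^n(c))$.

Suppose that an online learner succeeds on all block words. We claim that there are such a $u$ and a time $t_0$ with $w\models L_t(w)$ for all $t\ge t_0$ and all block words $w$ extending $u$. Otherwise every $u$ extends to a block word $w$ with $w\not\models L_t(w)$ for an arbitrarily large $t$. This failure is witnessed by a finite prefix of $w$. Iterating gives a block word that falsifies infinitely many of the conjectures made on it. As it is complete, these conjectures are not solutions, a contradiction.

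Now let $w=u\alpha^\omega$ and $t\ge t_0$. Choose $k$ so that the prefix $u\alpha^k$ determines $w[t]$. All block words extending $u\alpha^k$ satisfy $B\wedge L_t(w)$. So does $u\alpha^k\beta\gamma^\omega$, which is a limit of such words and a proper subset of $w$. Hence $L_t(w)$ does not solve $w$. □

## 3 Brave Induction and Analytic Choice

### 3.1 Recurrent Trees

A *tree* is a prefix-closed subset of $\{0,1\}^*$. It is *recurrent* if it has an infinite branch with infinitely many 1s. We use the following classical fact.

**(F)** For each analytic $A\subseteq2^{\mathbb N}$ there is a continuous map $z\mapsto T_z$ such that $z\in A$ iff $T_z$ is recurrent. For a $\Sigma^1_1$ set of integers, the same holds with a computable map to programs deciding trees.

For ill-founded trees on $\mathbb N$, see Kechris (1995, Section 27.A) and Rogers (1967, Chapter 16). Our form follows on replacing each node $(n_1,\dots,n_r)$ by the strings $0^{n_1}1\cdots0^{n_r}10^l$, $l\ge0$.

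*Analytic choice on $\mathbb N$* is the following task: given trees $T=(T_0,T_1,\dots)$, at least one of them recurrent, name a recurrent one (see Anglès d'Auriac and Kihara 2021). The next lemma is a form of the classical diagonal argument for inseparable coanalytic sets.

**Lemma 3.1** *Let $I$ be $\mathbb N$ or $\{0,1\}$, and let $\varphi$ be a Borel map from families $T=(T_k)_{k\in I}$ of trees to $I$. Then there is a $T$ whose only recurrent tree has index $\varphi(T)$.*

*Proof* Choose a countable ordinal $\xi\ge1$ such that all $\varphi^{-1}(k)$ are $\boldsymbol\Sigma^0_\xi$. Take a Borel set $\mathcal U\subseteq2^{\mathbb N}\times2^{\mathbb N}$ whose sections include all $\boldsymbol\Sigma^0_\xi$ sets (Kechris 1995, Theorem 22.3). Fix a homeomorphism $z\mapsto(z_k)_{k\in I}$ from $2^{\mathbb N}$ onto $(2^{\mathbb N})^I$. Let $\psi(z)$ be the least $k$ with $(z_k,z)\in\mathcal U$, or 0 if there is none.

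The map $\psi$ is Borel. By (F) there is a continuous $\tau$ such that $\tau(z)_k$ is recurrent iff $\psi(z)=k$. The sets $(\varphi\circ\tau)^{-1}(k)$ are $\boldsymbol\Sigma^0_\xi$. Choose $z$ so that, for every $k$, the $k$th of them is the section of $\mathcal U$ at $z_k$. Then $\psi(z)=\varphi(\tau(z))$, so $T=\tau(z)$ works. □

### 3.2 Points

Fix any set of function symbols containing a nonconstant symbol $f$. We use *one-place* and *two-place* predicates. The latter may be ordinary binary predicates. If $f$ has arity at least two, they may instead be unary, with $V(x,y)$ abbreviating $V(f(x,y,c,\dots,c))$. We call this the *coded* version. All results of this section hold for both versions.

The numerals $s^n(c)$ with $n$ a power of two are called *points*. An atom is *proper* if it is $p(x)$ with $p$ one-place, or $V(x,y)$ with $V$ two-place, where $x$ and $y$ are points. An interpretation is *plain* if, for each predicate, all improper atoms have the same truth value.

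Let $\pi$ be an injection from points to points. Define $M^\pi$ by giving a proper atom the value that its image under $\pi$ has in $M$. Improper atoms keep their values.

**Lemma 3.2** *(moving points) For every theory $S$ there is a finite set $\Delta$ of points with the following property. If $M$ is a plain model of $S$ and the injection $\pi$ fixes $\Delta$ pointwise, then $M^\pi\models S$.*

*Proof* Let $d$ bound the depth of terms in $S$, and let $\Delta$ consist of the points $s^n(c)$ with $n\le2d$. Give each other point $s^n(c)$ the *window* $\{s^{n-e}(c):0\le e\le d\}$, and call $e$ the *offset*. Since $n-d>n/2$, the windows are disjoint and lie above $\Delta$ and $c$.

Define a map $\mu$ on ground terms. It sends the window of $x$ to the window of $\pi x$, preserving offsets. In the coded version it also sends $f(x,y,c,\dots,c)$ to $f(\pi x,\pi y,c,\dots,c)$ for points $x,y$; these terms are not numerals. It fixes all other terms. For a ground substitution $\theta$, put $\theta'=\mu\circ\theta$.

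Let $u$ be a term of depth at most $d$. We claim that $u\theta$ is a point iff $u\theta'$ is, and that in this case $u\theta'=\pi(u\theta)$. If either is a point, following first arguments in $u$ passes through $e\le d$ occurrences of $f$ and ends at $c$ or a variable. All side arguments must evaluate to $c$, which happens under $\theta$ iff it happens under $\theta'$. If the path ends at $c$, the point lies in $\Delta$ and the claim is clear. If it ends at a variable, its value must be a numeral $e$ steps below a point. By construction a term has this property iff its $\mu$-image does, and $\mu$ moves the point concerned by $\pi$. This proves the claim.

It follows that, for each atom $A$ of $S$, either $A\theta$ and $A\theta'$ are both improper, or both are proper and $A\theta'$ is the $\pi$-image of $A\theta$. For a coded atom $V(u)$, use the definition of $\mu$ if $u$ is a variable, and otherwise apply the preceding paragraph to the arguments of $u$. As $M$ is plain, $A\theta\in M^\pi$ iff $A\theta'\in M$. Hence a clause false in $M^\pi$ would be false in $M$. □

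### 3.3 The Construction

Identify the points computably with the triples $(k,\sigma,j)\in\mathbb N\times\{0,1\}^*\times\mathbb N$. Call $k$ the *region*, $j$ the *copy*, and the number of 1s in $\sigma$ the *level*. Put $x_k=(k,\varepsilon,0)$.

The plan is to observe a predicate $o$ on copy 0. At all but finitely many levels, a hypothesis can distinguish copy 0 from the other copies only with the help of a branch passing through that level.

**Step 1: The observation**

Let $T=(T_0,T_1,\dots)$ be a sequence of trees. The one-place relation $U$ holds of all points. For points $x=(k,\sigma,j)$ and $y=(k',\sigma',j')$, define:

| Relation | Condition |
|---|---|
| $Q(x,y)$ | $k=k'$ |
| $P(x,y)$ | $k<k'$ |
| $S_b(x,y)$, $b=0,1$ | $k=k'$ and $\sigma'=\sigma b$ |
| $K(x,y)$ | $k=k'$, and either $\sigma\notin T_k$ or $\sigma,\sigma'$ are prefix-incomparable |
| $E(x,y)$ | the levels are equal and $j'=j$ |
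| $D(x,y)$ | the levels are equal and $j'=j+1$ |

Each of these relations $V$, including $U$, has two *data predicates* $V$ and $\bar V$. The observation $O_T$ contains $V$ on the arguments where the relation holds, and $\bar V$ on all other ground arguments. It also contains $o(x)$ for every point $x$ of copy 0. The map $T\mapsto O_T$ is computable.

**Step 2: The background knowledge**

Let $g,r,m$ be further one-place predicates, and let $\mathbf x$ denote a list of distinct variables of the appropriate length. The Horn theory $B_1$ does not depend on $T$. Its clauses are

$$\begin{aligned}
&\leftarrow V(\mathbf x)\wedge\bar V(\mathbf x)\quad\text{for each }V, &&(1)\\
&\leftarrow o(x)\wedge\bar U(x),\qquad \leftarrow o(y)\wedge D(x,y), &&(2)\\
&r(x)\leftarrow m(x),\qquad g(x)\leftarrow r(x),\qquad \leftarrow g(x)\wedge\bar U(x), &&(3)\\
&m(x)\leftarrow m(y)\wedge Q(x,y),\qquad m(x)\leftarrow g(y)\wedge P(x,y), &&(4)\\
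&m(x)\leftarrow g(x)\wedge g(y)\wedge K(x,y). &&(5)
\end{aligned}$$

The use of $m$ to make $g$ and $r$ true throughout a region adapts the saturation technique of Eiter and Gottlob (1995).

**Lemma 3.3** *(modes) All models of $B_1\wedge O_T$ are plain and agree with $O_T$ on $o$ and on the data predicates. Each has a* mode *$k\le\omega$ such that:*

1. *$m$ holds exactly on the regions below $k$, and $g,r$ hold throughout these regions;*
2. *$g,r$ are false on the regions above $k$;*
3. *if $k<\omega$, the strings of the $g$-points in region $k$ form a chain in $T_k$.*

*A model of smaller mode is a proper subset of every model of larger mode.*

*Proof* Clauses (1) fix the data predicates, and (2) fixes $o$. By (3), $m\subseteq r\subseteq g\subseteq U$. So the model is plain, and (4) gives items 1 and 2. Item 3 follows from (5), since $m$ is false in region $k$.

A model of finite mode $k$ has $g,r,m$ only in regions up to $k$, and lacks $m$ in region $k$. A model of larger mode has all three throughout these regions. □

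**Step 3: The hypotheses**

Let $G_k$ consist of the fact $g(x_k)$ and the clauses

$$\begin{aligned}
&V(\mathbf x)\vee\bar V(\mathbf x)\quad\text{for each }V, &&(6)\\
&g(y)\vee g(z)\leftarrow g(x)\wedge S_0(x,y)\wedge S_1(x,z), &&(7)\\
&o(x)\vee r(x)\leftarrow g(x), &&(8)\\
&o(x)\leftarrow o(y)\wedge E(x,y). &&(9)
\end{aligned}$$

For arbitrary $H$ and $O$, let $\kappa(H,O)$ be the least $k$ with $B_1\wedge H\wedge O\not\models m(x_k)$, or 0 if there is none. Entailment is semidecidable relative to $O$. Hence $\kappa$ is Borel, and it is computable in the limit whenever such a $k$ exists.

**Theorem 3.4** *(solutions choose trees) For every sequence $T$ of trees, the following hold under $B_1$.*

1. *If $T_k$ is recurrent, then $G_k$ is a solution for $O_T$.*
2. *If $H$ is any solution for $O_T$, then $B_1\wedge H\wedge O_T$ has a model of finite mode, and $T_{\kappa(H,O_T)}$ is recurrent.*

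*Proof* (1) Let $\eta$ be a branch of $T_k$ with infinitely many 1s. Let $C$ consist of $x_k$ and all points $(k,\sigma,j)$ with $\sigma$ a nonempty prefix of $\eta$. Obtain $M$ from $O_T$ by adding $g,r,m$ on the regions below $k$, adding $g$ on $C$, and adding $r$ on the points of $C$ whose copy is not 0.

The strings of $C$ form a chain in $T_k$, so (5) holds. Each of them has a child all of whose copies are in $C$, so (7) holds. The other clauses of $B_1\wedge G_k$ hold directly.

Let $N\subseteq M$ be a model of $B_1\wedge G_k$. By (6), it contains all data atoms of $M$. By $g(x_k)$, (4) and (3), it contains $g,r,m$ on the regions below $k$.

Apply (7) inductively along $\eta$. Only one of the two head atoms belongs to $M$, so $N$ has $g$ on all of $C$. Each point of $C$ has exactly one of $o,r$ in $M$, and (8) puts that atom in $N$. Finally, $C$ has a point of copy 0 at every level, so (9) gives all $o$-atoms of $M$. Thus $N=M$.

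(2) Let $M\supseteq O_T$ be a minimal model of $B_1\wedge H$, and let $k$ be its mode. By Lemma 3.3, no model of $B_1\wedge H\wedge O_T$ has smaller mode. So $k=\kappa(H,O_T)$ if $k$ is finite. It remains to show that $k$ is finite and $T_k$ is recurrent.

Suppose not. If $k$ is finite, the $g$-points of region $k$ have bounded level by Lemma 3.3(3). So in either case, on all sufficiently high levels, each of $g,r,m$ holds exactly in the regions below $k$. Choose such a level $n$ that avoids the set $\Delta$ given by Lemma 3.2 for $B_1\wedge H$. Define

$$\pi(i,\sigma,j)=\begin{cases}(i,\sigma,j+1)&\text{if the level is }n,\\(i,\sigma,j)&\text{otherwise.}\end{cases}$$

The relations $U,Q,P,S_b,K$ ignore copies. The relations $E,D$ depend only on differences of copies within one level. Hence $M^\pi$ and $M$ agree on the data predicates. By the choice of $n$, they also agree on $g,r,m$.

No point of level $n$ and copy 0 lies in the range of $\pi$. So $M^\pi$ is $M$ with the $o$-atoms of level $n$ deleted. By Lemma 3.2 it is a model of $B_1\wedge H$, contradicting minimality. □

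### 3.4 Consequences

**Corollary 3.5** *(exact difficulty) Under every $B$, finding a brave solution reduces continuously to analytic choice on $\mathbb N$. Conversely, analytic choice on $\mathbb N$ reduces to finding a brave solution under $B_1$, followed by one computation in the limit.*

*Proof* By Proposition 2.2 and (F), we can map $O$ continuously to trees such that the $k$th is recurrent iff the $k$th hypothesis solves $O$. For the converse, map $T$ to $O_T$ and a solution $H$ to $\kappa(H,O_T)$. □

**Theorem 3.6** *(lower bounds) The following hold under $B_1$.*

1. *Every Borel learner fails on some observation that is solved by $G_0$ or $G_1$.*
2. *Let $L(O,\zeta)$ be a Borel map to hypotheses, where $\zeta$ is an infinite sequence of fair coin tosses. For every $\epsilon>0$ there is a solvable $O$ such that $L(O,\zeta)$ is a solution with probability less than $\epsilon$.*
3. *The set of programs that decide a solvable observation is $\Sigma^1_1$-complete. No hyperarithmetical function maps every such program to a solution.*

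*Proof* (1) Put $\varphi(T)=1$ if $\kappa(L_t(O_T),O_T)=0$ for all large $t$, and $\varphi(T)=0$ otherwise. Take $T$ from Lemma 3.1. By Theorem 3.4, $G_{\varphi(T)}$ solves $O_T$, and every solution has $\kappa$-value $\varphi(T)$. By the definition of $\varphi$, infinitely many conjectures have a different value.

(2) Let $p_k(T)$ be the probability that $\kappa(L(O_T,\zeta),O_T)=k$. These functions are Borel (Kechris 1995, Theorem 17.25) and sum to 1. Let $\varphi(T)$ be the least $k$ with $p_k(T)<\epsilon$. For the $T$ of Lemma 3.1, $O_T$ is solvable and every solution has $\kappa$-value $\varphi(T)$.

(3) Totality of a program is arithmetical, and so is minimality, by Proposition 2.2. This gives membership in $\Sigma^1_1$. Hardness follows from (F) and Theorem 3.4, applied to $(T_0,\emptyset,\emptyset,\dots)$.

Suppose that a hyperarithmetical function $e\mapsto H^e$ finds solutions. Let $O^e$ be the set of atoms accepted by program $e$. Then $Y=\{e:\kappa(H^e,O^e)=0\}$ is hyperarithmetical. So its Turing jump $Y'$ and the complement of $Y'$ are both $\Sigma^1_1$. By (F), from $n$ we can compute a program $e(n)$ deciding some $O_T$, where the only recurrent tree is $T_0$ if $n\in Y'$, and $T_1$ otherwise. Then $n\in Y'$ iff $e(n)\in Y$. This is impossible, as no set computes its own jump. □

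## 4 Brave Induction in Monadic Languages

In a monadic language, coverage of finite observations is decidable, and the learners of Proposition 2.1 are computable. Brave induction nevertheless defeats Borel learners once there are two unary function symbols $f_0,f_1$.

Pairs are no longer available, so we need a different construction. We add *decoys* that force certain local patterns to occur in every model. A solution cannot forbid these patterns, and we use them to build a smaller model.

**Step 1: The observation**

For each $\sigma\in\{0,1\}^*$, the *wire* $\sigma$ consists of the terms $f_0^{\,j}(v_\sigma)$ with $0\le j\le2|\sigma|+2$. Its *first*, *middle* and *last* terms are those with $j=0$, $|\sigma|+1$ and $2|\sigma|+2$. Here $v_\varepsilon=c$, and $v_{\sigma b}$ is $f_b$ applied to the last term of wire $\sigma$. The wires are disjoint, and their union is closed under subterms. We call wire $\sigma b$ the *$b$-child* of wire $\sigma$.

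Let $T=(T_0,T_1)$ be a pair of trees.

- The *decoy* wires are $1^n0^l$ with $n,l\ge1$. Those with $l\ge2$ are *blank*.
- A wire is *live* if it is a decoy, or has the form $0i\sigma$ with $\sigma\in T_i$. Otherwise it is *dead*.
- The *$i$-roots* are the wire $0i$ and the wires $1^n0$ with $n\ge1$.

The data relations are as follows.

| Relation | Terms on which it holds |
|---|---|
| $U$ | all terms on wires |
| $J$ | last terms of wires |
| $W$ | terms on wires that are not last |
| $X$ | middle terms of dead wires |
| $Z$ | middle terms of blank wires |
| $R_i$, $i=0,1$ | first terms of $i$-roots |

The observation $O'_T$ records each relation $V$ and its complement $\bar V$ as before. It also contains $o$ on all wires that are not blank.

**Step 2: The background knowledge**

Let $h_0,h_1$ be unary and $m$ nullary. The Horn theory $B_2$ has the following clauses, for each data relation $V$, each $p\in\{o,h_0,h_1\}$ and each $i\in\{0,1\}$:

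$$\begin{aligned}
&\leftarrow V(x)\wedge\bar V(x),\qquad \leftarrow o(x)\wedge\bar U(x),\qquad \leftarrow o(x)\wedge Z(x),\\
&p(f_0(x))\leftarrow W(x)\wedge p(x),\qquad p(x)\leftarrow W(x)\wedge p(f_0(x)),\\
&h_i(x)\leftarrow J(x)\wedge h_i(f_0(x))\wedge h_i(f_1(x)),\\
&h_0(x)\leftarrow X(x),\qquad m\leftarrow h_0(x)\wedge R_0(x),\qquad m\leftarrow h_0(x)\wedge\bar U(x),\\
&h_1(x)\leftarrow X(x)\wedge m,\qquad \leftarrow h_1(x)\wedge R_1(x),\qquad \leftarrow h_1(x)\wedge\bar U(x),\\
&h_0(x)\leftarrow m,\qquad m\leftarrow h_1(x).
\end{aligned}$$

Every model of $B_2\wedge O'_T$ agrees with $O'_T$ on $o$ and on the data predicates. It has *mode* 1 if $m$ is true, and mode 0 otherwise. In mode 0, $h_1$ is empty. In mode 1, $h_0$ holds everywhere. So every model of mode 0 is a proper subset of every model of mode 1.

In mode $i$, the extension of $h_i$ is a union of wires. Call these wires *closed* and the others *open*. Given the preceding properties, the clauses of $B_2$ amount to the following condition:

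$(*)$ All $i$-roots are open, and every open wire is live and has an open child.

**Step 3: The hypotheses**

Let $G'_i$ consist of all $V(x)\vee\bar V(x)$ and the following clauses, for $b=0,1$:

$$\begin{aligned}
&h_i(c),\qquad h_i(f_b(x))\vee R_i(f_b(x))\leftarrow J(x)\wedge h_i(x), &&(10)\\
&h_i(f_0(x))\vee h_i(f_1(x))\leftarrow J(x), &&(11)\\
&o(x)\leftarrow h_i(x),\qquad o(x)\leftarrow R_i(x), &&(12)\\
&o(x)\vee h_i(f_1(x))\leftarrow J(x), &&(13)\\
&o(x)\vee h_i(f_0(x))\leftarrow J(x)\wedge o(f_0(x)). &&(14)
\end{aligned}$$

Put $\kappa'(H,O)=1$ if $B_2\wedge H\wedge O\models m$, and $\kappa'(H,O)=0$ otherwise.

**Theorem 4.1** *(solutions choose trees, monadic case) Suppose that all function symbols have arity at most one and that $f_0,f_1$ are among them. For every pair $T$, the following hold under $B_2$.*

1. *If $T_i$ is recurrent, then $G'_i$ is a solution for $O'_T$.*
2. *If $H$ is any solution for $O'_T$, then $T_{\kappa'(H,O'_T)}$ is recurrent.*

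*Proof* (1) Let $\eta$ be a branch of $T_i$ with infinitely many 1s. Let $M$ be the model of mode $i$ whose open wires are the decoys and the wires $0i\sigma$ with $\sigma$ a prefix of $\eta$. This choice satisfies $(*)$.

Wire $\varepsilon$ is closed, an open wire with a closed parent is an $i$-root, and no wire has two open children. So (10) and (11) hold. A blank wire is open and is not a root. Its 1-child is closed and its 0-child is blank. So (12)–(14) hold.

Let $N\subseteq M$ be a model of $B_2\wedge G'_i$. It contains the data atoms of $M$. By induction on length, it has $h_i$ on every closed wire: use (10) if the parent is closed, and (11) if the parent is open, in which case the sibling is open too. For $i=1$, this also gives $m$ and all $h_0$-atoms.

By (12), $N$ has $o$ on closed wires and $i$-roots. By (13), it has $o$ on each wire along $\eta$ where the next bit is 1. By (14), $o$ propagates backwards along $\eta$ across each bit 0. Since $\eta$ has infinitely many 1s, $N=M$.

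(2) Let $M\supseteq O'_T$ be a minimal model of $B_2\wedge H$. By the inclusion between modes, its mode is $i=\kappa'(H,O'_T)$. The 1-child of a decoy is dead. So by $(*)$, all decoys are open and their 1-children are closed.

Suppose that $T_i$ is not recurrent. Start at wire $0i$. Repeatedly move to the 1-child if it is open, and otherwise to the 0-child. By $(*)$ this follows a branch of $T_i$, so it takes only finitely many 1s. Hence there are arbitrarily long extensions $\rho$ of $0i$ such that all wires $\rho0^l$ are open and all wires $\rho0^l1$ are closed, for $l\ge0$.

Let $d\ge3$ bound the depth of terms in $B_2\wedge H$, and take $|\rho|\ge d$. Obtain $N$ from $M$ by deleting $o$ on the wires $\rho0^l$ with $l\ge1$. We show that $N\models B_2\wedge H$.

The *pattern* of a ground term $v$ records the truth values of all atoms $p(w(v))$, where $w$ is a string of at most $d$ unary function symbols. We claim that the pattern of each $v$ in $N$ is the pattern of some $v^*$ in $M$.

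If the pattern is unchanged, take $v^*=v$. Otherwise $v$ lies on a wire $\rho0^l$ with $l\ge0$, at some distance $e$ from its last term. All terms off the wires satisfy the same predicates, so only terms on wires need comparison.

- Suppose $e\le d$. The pattern sees only the end of this wire and the beginnings of its children. It sees no term satisfying $X$, $Z$, $R_0$ or $R_1$. The wire, its 0-child and its 1-child are open, open and closed. Their $o$-values in $N$ are true, false, true if $l=0$, and false, false, true if $l\ge1$. Take $v^*$ at distance $e$ from the last term of wire $1^d0$ in the first case, and of wire $1^d00$ in the second.
- Suppose $e>d$. Then $l\ge1$. The pattern sees $d+1$ consecutive terms of an open wire, on which $J,X,Z,R_0,R_1$ and $o$ are false. Take for $v^*$ the first term of wire $1^d00$.

This proves the claim. Also, $N$ and $M$ agree on $m$ and on atoms whose argument has depth at most $d$. Therefore, if a substitution falsified a clause of $B_2\wedge H$ in $N$, replacing each of its values $v$ by $v^*$ would falsify that clause in $M$. So $N$ is a smaller model, a contradiction. □

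**Theorem 4.2** *(classification) Fix a finite set of function symbols containing a constant and a nonconstant symbol. Fix a bound $a\ge1$ on the arity of predicates, with no bound on their number.*

1. *Suppose that $a=1$ and there is exactly one nonconstant symbol, which is unary. Then every $B$ has a computable two-limit learner that identifies all solvable observations. For some Horn $B$, no online learner succeeds on all of them.*
2. *In every other case there are a Horn theory $B$ and two hypotheses such that every Borel learner fails on an observation solved by one of the two.*

*Proof* Item 1 is Theorems 2.3 and 2.4. If $a\ge2$, or some function symbol has arity at least two, item 2 is Theorem 3.6(1). Otherwise Theorem 4.1 applies. Repeat the proof of Theorem 3.6(1) with $O'_T$, $G'_i$, $\kappa'$ and $I=\{0,1\}$. □

Without nonconstant symbols every observation is finite, and a solvable observation is its own solution. Table 1 summarizes the other cases. Its lower bounds are for suitable Horn background theories.

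**Table 1** Limits needed to find a solution

| Framework | Observations | Language | Limits |
|---|---|---|---|
| Explanatory, cautious, LFS | arbitrary | any | one suffices |
| Brave | complete | any | exactly two |
| Brave | arbitrary | linear | exactly two |
| Brave | arbitrary | case 2 of Theorem 4.2 | no Borel learner |

## 5 Brave Induction in Answer Set Programming

Sakama and Inoue also allow $B$ and $H$ to be extended disjunctive programs, with classical and default negation (Gelfond and Lifschitz 1991). Then $H$ is a solution if some consistent answer set of $B\cup H$ contains $O$. These richer hypotheses do not escape the lower bounds.

For a clausal theory $B$, let $\hat B$ be $B$ read as a program, together with the constraint $\leftarrow\neg p(\mathbf x)$ for every predicate $p$.

**Proposition 5.1** *(transfer) Every clausal solution under $B$, read as a program, is a solution under $\hat B$. Conversely, from a finite extended disjunctive program $H$ in the same language one can compute a clausal theory $H^+$ that solves under $B$ every observation that $H$ solves under $\hat B$.*

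*Proof* For a clausal $H$, the consistent answer sets of $\hat B\cup H$ are the minimal models of $B\wedge H$. This gives the first statement.

To form $H^+$, discard the rules with a classically negated literal in the positive body. Delete all other occurrences of classically negated literals, including their default negations. Then replace each $not\,A$ in a body by the disjunct $A$ in the head.

A consistent answer set $M$ of $\hat B\cup H$ contains only atoms, so it satisfies $B\wedge H^+$. Let $N\subseteq M$ be a model of $B\wedge H^+$. In a rule that survives in the reduct by $M$, the default-negated atoms lie outside $M$, hence outside $N$. So $N$ is closed under the reduct, and $N=M$. □

Composing a learner with $H\mapsto H^+$ shows that the lower bounds of Theorems 2.4, 3.6 and 4.2 also hold for these programs.

## 6 Discussion

### 6.1 Complexity of Brave Induction

Sakama and Inoue (2009) show that, in the propositional case, existence of a brave solution is NP-complete and verification is $\Sigma^P_2$-complete. Ji (2016) and Law et al. (2018) give propositional complexity results for refinements and extensions of the framework.

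With function symbols, inference under the generalized closed world assumption is $\Pi^0_2$-complete (Chomicki and Subrahmanian 1990). Existence of a stable model is $\Sigma^1_1$-complete (Marek et al. 1994), and Eiter and Gottlob (1997) study the corresponding expressive power of disjunctive programs.

These last results concern a given program. They do not bound the difficulty of finding a hypothesis, because a learner can avoid hypotheses that are hard to verify. For a finite solvable observation, it can simply output $O$. The new point in Theorems 3.4 and 4.1 is that *every* solution reveals a recurrent tree.

### 6.2 Inductive Inference and Borel Sets

Identification of logic programs in the limit goes back to Shapiro (1981), and Kelly (1996) develops the connection between convergence criteria and the Borel hierarchy. Charikar et al. (2026) prove a Borel obstruction of another kind, for colouring schemes that assist language identification.

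That analytic choice has no Borel solution is classical. The closest precedent for Section 4 is the Borel-inseparable pair of regular tree languages of Hummel et al. (2009). Such a pair is an obstacle to choosing between two prescribed answers. Our learner may give any finite theory as its answer, and the decoys and modes are needed to handle that freedom.

### 6.3 Further Issues

Two assumptions are essential to the lower bounds. First, one minimal model must contain the whole observation. If a hypothesis only has to cover each finite part, the enumeration of Proposition 2.1 applies. Our results thus measure how badly conjunction of observations fails.

Second, hypotheses cannot invent predicates or use choice rules. With a new predicate $p'$ for each $p$, the clauses $p(\mathbf x)\vee p'(\mathbf x)$ extend every model of $B$ to a minimal model. This one hypothesis covers every observation consistent with $B$, so nothing is left to identify.

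One might also try to avoid choosing between two hypotheses by taking their disjunction. This can fail even when both are solutions, contrary to the brave case of Proposition 2.5 of Sakama and Inoue (2009).

*Example 6.1* Let $B=\emptyset$, $O=\{o\}$, $H_1=\{a\vee b,\ o\leftarrow a\}$ and $H_2=\{a\vee b,\ o\leftarrow b\}$. Then $\{a,o\}$ is a minimal model of $H_1$, and $\{b,o\}$ is one of $H_2$. The only minimal models of $H_1\vee H_2$ are $\{a\}$ and $\{b\}$.

This is an instance of the known failure of disjunctive rationality in preferential reasoning (Kraus et al. 1990). None of our proofs uses that proposition.

## 7 Conclusion

On infinite observations, with hypotheses in a fixed language, the position of brave induction between its neighbours does not reflect its difficulty. The neighbours need at most one limit. Brave induction needs two for complete observations and for linear languages. In general it is as hard as analytic choice on the natural numbers, up to one limit, already under a fixed Horn theory.

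Two questions remain open. Section 4 encodes a choice between two trees, and we do not know whether a monadic theory can encode a choice among infinitely many. We also do not know whether Borel learners can be defeated with empty background knowledge when negative literals may be observed.

## References

Anglès d'Auriac, P.-E. and Kihara, T. (2021). A comparison of various analytic choice principles. *Journal of Symbolic Logic*, 86. arXiv:1907.02769.

Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28, 125–155.

Büchi, J. R. (1962). On a decision method in restricted second order arithmetic. In: *Logic, Methodology and Philosophy of Science* (pp. 1–11), Stanford University Press.

Charikar, M., Kleinberg, J. and Pabbaraju, C. (2026). Globally consistent coloring schemes for language identification. arXiv:2607.11606.

Chomicki, J. and Subrahmanian, V. S. (1990). Generalized closed world assumption is $\Pi^0_2$-complete. *Information Processing Letters*, 34, 289–291.

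Eiter, T. and Gottlob, G. (1995). On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence*, 15, 289–323.

Eiter, T. and Gottlob, G. (1997). Expressiveness of stable model semantics for disjunctive logic programs with functions. *Journal of Logic Programming*, 33, 167–178.

Gelfond, M. and Lifschitz, V. (1991). Classical negation in logic programs and disjunctive databases. *New Generation Computing*, 9, 365–385.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10, 447–474.

Hummel, S., Michalewski, H. and Niwiński, D. (2009). On the Borel inseparability of game tree languages. In: *Proceedings of STACS 2009*. arXiv:0902.1732.

Ji, J. (2016). Brave induction revisited. *CEUR Workshop Proceedings*, 1636.

Kechris, A. S. (1995). *Classical descriptive set theory*. Springer.

Kelly, K. T. (1996). *The logic of reliable inquiry*. Oxford University Press.

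Kraus, S., Lehmann, D. and Magidor, M. (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44, 167–207.

Law, M., Russo, A. and Broda, K. (2018). The complexity and generality of learning answer set programs. *Artificial Intelligence*, 259, 110–146.

Marek, V. W., Nerode, A. and Remmel, J. B. (1994). The stable models of a predicate logic program. *Journal of Logic Programming*, 21, 129–154.

McNaughton, R. (1966). Testing and generating infinite sequences by a finite automaton. *Information and Control*, 9, 521–530.

Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society*, 141, 1–35.

Rogers, H. (1967). *Theory of recursive functions and effective computability*. McGraw-Hill.

Sakama, C. and Inoue, K. (2009). Brave induction: a logical framework for learning from incomplete information. *Machine Learning*, 76, 3–35.

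Schubert, L. K. (1974). Iterated limiting recursion and the program minimization problem. *Journal of the ACM*, 21, 436–445.

Shapiro, E. Y. (1981). *Inductive inference of theories from facts*. Research Report 192, Department of Computer Science, Yale University.
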